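\documentclass[pre,aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A short proof of the large-deviation form of the Tracy-Widom density as $\beta\to+\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Comtet, Le Doussal and Smith found by saddle-point arguments that the Tracy-Widom density behaves as $f_\beta(a)\sim e^{-\beta\Phi(a)}$ when the Dyson index $\beta$ tends to infinity, with $\Phi$ given by a solution of the Painlev\'e II equation on the half-line. We give a short proof, for the density itself, at every real $a$, and for each fixed point $a_i$ of the Airy$_\beta$ point process. It includes the existence and uniqueness of the Painlev\'e solution. Schilder's theorem and log-concavity give the limit, and a supporting line of the rate function gives the Painlev\'e equation. Two integrations by parts then make the problem linear: the rate function of $-a_i$ has slope $\lambda$ at $E$ exactly when $E$ is the $i$th Dirichlet eigenvalue of $-\partial_z^2+z+2\lambda/z$ on $z>0$. The two tails of the rate function follow from the spectra of the hydrogen atom and of the harmonic oscillator. For joint densities of finitely many points and for gaps we prove the large-deviation form with a variational rate function.
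\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}

The ordered eigenvalues $\xi_1>\dots>\xi_N$ of the Gaussian $\beta$ ensemble have a joint density proportional to
\be\label{gas}
\prod_{j<l}(\xi_j-\xi_l)^\beta\,\exp\Big(-\frac{\beta N}{4}\sum_j\xi_j^2\Big).
\ee
As $N\to\infty$ at fixed $\beta>0$, the variables $N^{2/3}(\xi_i-2)$ converge in law to the points $a_1>a_2>\dots$ of the Airy$_\beta$ point process. The law of $a_1$ is the Tracy-Widom distribution, first computed for $\beta=1,2,4$ \cite{TW}. Following a proposal of Edelman and Sutton \cite{ES}, Ram\'irez, Rider and Vir\'ag \cite{RRV} proved the convergence for every $\beta$. They identified the numbers $E_i=-a_i$ with the Dirichlet eigenvalues of the stochastic Airy operator
\be\label{SAO}
-\partial_x^2+x+\frac{2}{\sqrt\beta}\,B'(x),\qquad x>0,
\ee
where $B$ is a standard Brownian motion.

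For large $\beta$ the noise is weak, and $a_i$ concentrates at the $i$th zero $\zeta_i<0$ of the Airy function. The Gaussian fluctuations in this regime were studied in \cite{DE05,EPS,AHV}. Deviations of order one were considered by Comtet, Le Doussal and Smith \cite{CLS}, who obtained the Painlev\'e formula proved below. They gave two derivations, one by the optimal fluctuation method of \cite{Smith} and one by weak-noise theory for a Riccati diffusion. Both evaluate a path integral at a saddle point, without error bounds, and take the uniqueness of the saddle for granted. We know of no earlier rigorous proof. The large-deviation theorems obtained from \eqref{SAO} in \cite{Tsai,Zhong} concern a different regime, in which $\beta$ is fixed and many levels move.

Several ideas in our proof come from earlier work. The estimate on the quadratic form of \eqref{SAO} is adapted from \cite{RRV}. Log-concavity of the edge laws is due to Baslingker, Krishnapur and Madiman \cite{BKM}, who also point out that it turns tail bounds into density bounds. On a bounded interval, Ilyasov and Valeev \cite{IV} related nodal solutions of a cubic equation to the nearest potential with a prescribed eigenvalue. Finally, the linear system associated with a Painlev\'e equation \cite{FN} is known to be related to an equation of Heun class \cite{Slavyanov}. The work closest to ours on this point is that of Xia, Xu and Zhao \cite{XXZ}, who carry out the reduction at the zeros and poles of Painlev\'e XXXIV transcendents. Our Lemma \ref{lem:linear} is an elementary instance of that mechanism, supplemented by a count of zeros. We prove it directly.

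\subsection{Summary of main results}

Let $f^{(i)}_\beta$ be the density of $a_i$, so that $f_\beta=f_\beta^{(1)}$ is the Tracy-Widom density. We always take the log-concave version of a density (see Sec.~\ref{sec:convex}), which is continuous in the interior of its support. For $\lambda\in\R$, let $\epsilon_1(\lambda)<\epsilon_2(\lambda)<\dots$ be the eigenvalues of
\be\label{K}
K_\lambda=-\partial_z^2+z+\frac{2\lambda}{z},\qquad z>0,
\ee
with a Dirichlet condition at $z=0$. Note that $\epsilon_i(0)=-\zeta_i$. Functions are real unless stated otherwise, and integrals without limits are over $(0,+\infty)$.

\begin{theorem}\label{thm:main}
Fix $i\ge1$, and for $E\in\R$ put $\sigma_E=\sgn(E+\zeta_i)$.

(a) For $E\ne-\zeta_i$ the problem
\be\label{PII}
-\phi''+(x+\sigma_E\,\phi^2)\,\phi=E\phi,\qquad \phi(0)=\phi(+\infty)=0,
\ee
has, up to sign, a unique solution $\phi_E$ with exactly $i$ zeros in $[0,+\infty)$. It is asymptotic to a multiple of $\Ai(x-E)$ as $x\to+\infty$. For $E=-\zeta_i$ we set $\phi_E=0$.

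(b) Locally uniformly in $a\in\R$,
\be\label{limit}
-\lim_{\beta\to+\infty}\frac1\beta\ln f_\beta^{(i)}(a)=s_i(-a),
\ee
where
\be\label{rate}
s_i(E)=\frac18\int\phi_E^4\,dx,\qquad s_i'(E)=\frac{\sigma_E}{4}\int\phi_E^2\,dx .
\ee

(c) The function $s_i$ is real analytic on $\R$, with $s_i''>0$, and for all real $E$ and $\lambda$,
\be\label{inverse}
s_i'(E)=\lambda\quad\Longleftrightarrow\quad E=\epsilon_i(\lambda).
\ee
\end{theorem}

Parts (a) and (b) are the main result of \cite{CLS}, where $\Phi(a)=s_1(-a)$. Part (c) is what makes the proof of uniqueness short. It also replaces the matched asymptotic expansions of \cite{CLS} by linear perturbation theory.

\begin{corollary}\label{cor}
For fixed $i\ge1$ and $\lambda\in\R$,
\be\label{cgf}
\mu_i(\lambda):=\lim_{\beta\to+\infty}\frac1\beta\ln\big\langle e^{-\beta\lambda a_i}\big\rangle
=\max_{E}\,[\lambda E-s_i(E)],\qquad \mu_i'(\lambda)=\epsilon_i(\lambda).
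\ee
Put $A_i(x)=\Ai(x+\zeta_i)/\Ai'(\zeta_i)$ and $C_2=4\int A_i^4\,dx$. Then, for some constant $c_i$,
\be\label{asymptotics}
s_i(E)=\begin{cases}
\frac{2i}{3}|E|^{3/2}+\frac{3i^2}{4}\ln|E|+c_i+O(|E|^{-3/2}), & E\to-\infty,\\[2mm]
\frac{1}{2C_2}(E+\zeta_i)^2+O(|E+\zeta_i|^3), & E\to-\zeta_i,\\[2mm]
\frac{1}{24}E^3-(2i-1)\frac{\sqrt2}{6}E^{3/2}+o(E^{3/2}), & E\to+\infty.
\end{cases}
\ee
\end{corollary}

The argument for \eqref{limit} applies without change to joint densities of finitely many points and to gaps. In those cases the rate function is given as a minimal action (Proposition \ref{prop:density}).

\subsection{Outline of the paper}

The proof of Theorem \ref{thm:main} has three steps. In Sec.~\ref{sec:SAO} we show that the energy levels depend continuously on the noise, which gives a large-deviation principle. In Sec.~\ref{sec:convex} convexity yields both the limit of the density and the form of the optimal potential. In Secs.~\ref{sec:existence} and \ref{sec:linear} we specialize to one level and pass to the operator \eqref{K}. The rest of Sec.~\ref{sec:TW} proves Corollary \ref{cor}. Sec.~\ref{sec:pairs} treats pairs and gaps, and Sec.~\ref{sec:discussion} compares the argument with that of \cite{CLS}. The textbook facts on linear Schr\"odinger operators that we use are stated as (S1)--(S6) in the Appendix. No result of \cite{CLS}, and no result on Painlev\'e transcendents, is used.

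\section{The stochastic Airy operator as a continuous function of the noise}
\label{sec:SAO}

For a continuous function $b$ on $[0,+\infty)$ with $b(0)=0$, put
\be
\omega_b(x)=\max_{0\le t\le1}|b(x+t)-b(x)|,\qquad \|b\|=\sup_{x\ge0}\frac{\omega_b(x)}{\sqrt{1+x}} .
\ee
Let $\cB$ be the Banach space of those $b$ for which $\omega_b(x)=o(\sqrt x)$ at infinity. By freezing $b$ after a large time and then interpolating, one sees that piecewise linear functions with finitely many pieces, the last one constant, are dense in $\cB$. In particular $\cB$ is separable. Brownian motion lies in $\cB$ almost surely, since $\omega_B(x)=O(\sqrt{\ln x})$ \cite[Lemma 2.3]{RRV}.

Let $L^*$ be the space of functions with $\psi(0)=0$ and $\|\psi\|_*^2=\int[\psi'^2+(1+x)\psi^2]\,dx<\infty$. With $\bar b(x)=\int_x^{x+1}b(y)\,dy$, define on $L^*$
\be\label{form}
Q_b(\psi)=\int(\psi'^2+x\psi^2)\,dx+\int\psi^2\,db,\qquad
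\int\psi^2\,db:=\int\big[\bar b'\psi^2+2(\bar b-b)\psi\psi'\big]\,dx .
\ee
Both $|\bar b'|$ and $|\bar b-b|$ are at most $\|b\|\sqrt{1+x}$. Hence
\be\label{bound}
\Big|\int\psi^2\,db\Big|\le2\,\|b\|\,\|\psi\|_*^2 .
\ee
Let $\cE_i(b)$ be the $i$th min-max value of $Q_b$: the infimum, over $i$-dimensional subspaces of $L^*$, of the maximum of $Q_b$ on their vectors of unit $L^2$ norm. The precise meaning of the representation \eqref{SAO} is that, for each $k$, the vector $(E_1,\dots,E_k)$ has the law of $(\cE_1(b),\dots,\cE_k(b))$ with $b=2B/\sqrt\beta$ \cite[Theorem 1.1 and Lemma 2.7]{RRV}.

\begin{lemma}\label{lem:cont}
Each $\cE_i$ is continuous on $\cB$.
\end{lemma}

\begin{proof}
Write $b=b_0+b_1$ with $b_0'$ bounded and $\|b_1\|\le\frac14$, and put $C=1+\sup|b_0'|$. For $\|\psi\|_2=1$, Eq.~\eqref{bound} gives $Q_b(\psi)+C\ge\frac12\|\psi\|_*^2$. A second use of \eqref{bound} gives
\[
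|Q_{b+h}(\psi)-Q_b(\psi)|\le4\|h\|\,\big(Q_b(\psi)+C\big).
\]
For $\|h\|<\frac14$, taking min-max values yields $|\cE_i(b+h)-\cE_i(b)|\le4\|h\|\,(\cE_i(b)+C)$.
\end{proof}

If $b'=v\in L^2$, then $b\in\cB$, and $\cE_i(b)$ is the $i$th Dirichlet eigenvalue of $-\partial_x^2+x+v$. We denote it by $\cE_i[v]$, and we define the action
\be
\cS[v]=\frac18\int v^2\,dx .
\ee

Recall that random variables $Y_\beta$ obey a large-deviation principle (LDP) with good rate function $s$ if $s$ has compact sublevel sets and
\[
\liminf_{\beta\to\infty}\frac1\beta\ln{\rm Prob}(Y_\beta\in G)\ge-\inf_G s,\qquad
\limsup_{\beta\to\infty}\frac1\beta\ln{\rm Prob}(Y_\beta\in F)\le-\inf_F s
\]
for all open $G$ and closed $F$. We use Schilder's theorem in its general form \cite[Sec.~3.4]{DS}: if $X$ is a centered Gaussian vector in a separable Banach space, then $X/\sqrt\beta$ obeys an LDP whose good rate function is half the squared Cameron-Martin norm. For $X=2B$ in $\cB$, this rate function is $\cS[v]$ when $b$ is the primitive of some $v\in L^2$, and $+\infty$ otherwise.

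Fix $k$, write $\cE=(\cE_1,\dots,\cE_k)$, and let $T:\R^k\to\R^d$ be linear and onto. For Theorem \ref{thm:main}, $T$ is simply the $i$th coordinate. By Lemma \ref{lem:cont} and the contraction principle \cite[Theorem 4.2.1]{DZ}, the vector $Y=T(E_1,\dots,E_k)$ obeys an LDP with good rate function
\be\label{sT}
s_T(y)=\min\big\{\cS[v]:\ v\in L^2,\ T\cE[v]=y\big\},
\ee
where $\min\emptyset=+\infty$. The minimum is attained, because the constraint is closed and the sublevel sets of the action are compact in $\cB$.

\section{Densities and optimal potentials from convexity}
\label{sec:convex}

The vector $(E_1,\dots,E_k)$ has a log-concave density \cite[Corollary 5]{BKM}. The reason is simple: the logarithm of \eqref{gas} is concave on the set of ordered configurations, and log-concavity passes to marginals and to weak limits. By Pr\'ekopa's theorems \cite{Prekopa}, $Y$ also has a log-concave density $p_\beta$, and for convex sets $F,F'$ and $0<t<1$,
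\be\label{logconcave}
{\rm Prob}\big(Y\in tF+(1-t)F'\big)\ge{\rm Prob}(Y\in F)^t\;{\rm Prob}(Y\in F')^{1-t}.
\ee
Let $\cW=\{y\in\R^k:y_1<\dots<y_k\}$. Its image $T(\cW)$ is open and convex. The elementary properties of convex sets and functions used below can be found in \cite{Rockafellar}.

\begin{proposition}\label{prop:density}
(i) The function $s_T$ is convex on $\R^d$ and finite on $T(\cW)$.

(ii) As $\beta\to+\infty$, $-\beta^{-1}\ln p_\beta\to s_T$ locally uniformly on $T(\cW)$.

(iii) Let $y\in T(\cW)$, let $\lambda\in\R^d$ be the slope of any supporting hyperplane of $s_T$ at $y$, and let $v$ be any minimizer in \eqref{sT}. If $\psi_j$ are the normalized eigenfunctions of $-\partial_x^2+x+v$, then
\be\label{optimal}
v=4\sum_{j=1}^k(T^{\top}\lambda)_j\,\psi_j^2 .
\ee
\end{proposition}

\begin{proof}
(i) Apply \eqref{logconcave} to closed balls of radius $\delta$ around $y$ and $y'$. The LDP shows that the infimum of $s_T$ over the ball of radius $\delta$ around $ty+(1-t)y'$ is at most $ts_T(y)+(1-t)s_T(y')$. Letting $\delta\to0$ proves convexity, since $s_T$ is lower semicontinuous.

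Taking for $T$ the identity, we find that $D=\{\cE[v]:v\in L^2\}$ is convex. Finiteness will follow from $\cW\subset D$. A convex set has the same interior as its closure, so it is enough to approximate each $y\in\cW$ by points of $D$. Take disjoint closed intervals $J_1,\dots,J_k\subset(0,+\infty)$ of length $\ell$, with $3\pi^2/\ell^2>y_k-y_1$. Let $x+v(x)$ equal $y_j-\pi^2/\ell^2$ on $J_j$ and $\max(x,L)$ elsewhere. As $L\to+\infty$, by (S5), $\cE[v]$ tends to the lowest $k$ levels of this collection of infinite square wells. These levels are $y_1,\dots,y_k$.

(ii) Fix $y\in T(\cW)$ and $\eta>0$, and put $s=s_T(y)$ and $\Gamma_r=y+[-r,r]^d$. By (i), $s_T$ is continuous at $y$, so $|s_T-s|\le\eta$ on some $\Gamma_{2\delta}$. By the LDP, any fixed cube inside $\Gamma_{2\delta}$ contains, for large $\beta$, a point where $p_\beta\ge e^{-\beta(s+2\eta)}$ and a point where $p_\beta\le e^{-\beta(s-2\eta)}$.

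Choose a point of the first kind in each of the $2^d$ corner cubes of side $\delta$. Their convex hull contains $\Gamma_\delta$, so $p_\beta\ge e^{-\beta(s+2\eta)}$ on all of $\Gamma_\delta$. Now choose a point $y+u\in\Gamma_{\delta/2}$ of the second kind. Log-concavity gives
\[
e^{-\beta(s+2\eta)}\le p_\beta(y)\le\frac{p_\beta(y+u)^2}{p_\beta(y+2u)}\le e^{-\beta(s-6\eta)} .
\]
This proves pointwise convergence. For convex functions with a finite limit on an open set, pointwise convergence is locally uniform.

(iii) For every $w\in L^2$,
\[
\cS[w]\ge s_T(T\cE[w])\ge\cS[v]+\lambda\cdot T\big(\cE[w]-\cE[v]\big).
\]
Thus $v$ minimizes $\cS-\lambda\cdot T\cE$ with no constraint. Take $w=v+th$, with $h$ bounded and compactly supported, and differentiate at $t=0$ using (S2). The result is $\frac14\int vh\,dx=\sum_j(T^\top\lambda)_j\int\psi_j^2h\,dx$, which gives \eqref{optimal}.
\end{proof}

\section{The rate function of the Tracy-Widom distribution}
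\label{sec:TW}

\subsection{The Painlev\'e II equation}
\label{sec:existence}

Let $T$ be the $i$th coordinate, so that $T(\cW)=\R$, and define $s_i=s_T$. Proposition \ref{prop:density}(ii) is then the limit \eqref{limit}, and it remains to identify $s_i$.

Fix $E\in\R$ and a minimizer $v$, and let $\psi$ be its normalized $i$th eigenfunction. For every supporting slope $\lambda$ of $s_i$ at $E$, Eq.~\eqref{optimal} reads $v=4\lambda\psi^2$. This forces $\lambda=\frac14\int v\,dx$. There is thus only one supporting slope, so the convex function $s_i$ is differentiable at $E$, and
\be\label{spsi}
s_i'(E)=\lambda,\qquad s_i(E)=\cS[v]=2\lambda^2\int\psi^4\,dx .
\ee
The eigenvalue equation for $\psi$, together with (S1), becomes
\be\label{cubic}
\begin{gathered}
-\psi''+(x+4\lambda\psi^2)\,\psi=E\psi,\qquad \psi(0)=\psi(+\infty)=0,\\
\int\psi^2\,dx=1,\qquad \psi\text{ has exactly $i$ zeros in }[0,+\infty).
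\end{gathered}
\ee
For $\phi=2\sqrt{|\lambda|}\,\psi$, Eqs.~\eqref{cubic} and \eqref{spsi} are \eqref{PII} and \eqref{rate}, with $\sgn\lambda$ in place of $\sigma_E$.

\subsection{Reduction to a linear problem}
\label{sec:linear}

The next lemma applies to every solution of \eqref{cubic}, whether or not it comes from a minimizer.

\begin{lemma}\label{lem:linear}
If $\lambda,E\in\R$ and $\psi$ satisfy \eqref{cubic}, then $\psi'(0)^2=1$ and $E=\epsilon_i(\lambda)$.
\end{lemma}

\begin{proof}
Let $e_1<e_2<\dots$ be the Dirichlet eigenvalues of the linear operator $H=-\partial_x^2+x+4\lambda\psi^2$. By (S3) and (S1), $\psi$ is its $i$th eigenfunction, so $e_i=E$. For real $z$, let $\chi$ be a nonzero solution, decaying at $+\infty$, of
\[
\chi''=U\chi,\qquad U(x)=x+4\lambda\psi(x)^2-E+z .
\]
We have $U'=1+8\lambda\psi\psi'$ and $(\psi\chi'-\psi'\chi)'=z\psi\chi$. Therefore
\begin{align*}
\big[\chi'^2-U\chi^2\big]'&=-\chi^2-8\lambda\,\psi\psi'\chi^2,\\
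\big[(\psi\chi'-\psi'\chi)^2-z\psi^2\chi^2\big]'&=-4z\,\psi\psi'\chi^2 .
\end{align*}
Integrate over $x>0$. By (S3) there are no terms at infinity, and with $I=\int\psi\psi'\chi^2\,dx$ we get
\be\label{two}
\chi'(0)^2-(z-E)\chi(0)^2=\int\chi^2\,dx+8\lambda I,\qquad
\psi'(0)^2\chi(0)^2=4zI .
\ee
For $z=0$ and $\chi=\psi$ we have $I=0$, so the first identity gives $\psi'(0)^2=1$.

Consider the Weyl function $M(z)=\chi'(0)/\chi(0)$. By (S4) it is meromorphic in $\mathbb C$, its poles are simple and lie exactly at the points $E-e_j$, and $M'(z)=-\int\chi^2\,dx/\chi(0)^2<0$ at all other real $z$. Eliminating $I$ from \eqref{two} and dividing by $\chi(0)^2$ gives
\be\label{riccati}
M'(z)+M(z)^2=z-E+\frac{2\lambda}{z}.
\ee
The right-hand side has no double pole, so every residue of $M$ equals $1$. Hence $M=g'/g$ for an entire function $g$, real on $\R$, whose zeros are exactly the points $E-e_j$. Eq.~\eqref{riccati} says that
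\[
-g''+\Big(z+\frac{2\lambda}{z}\Big)g=Eg .
\]
The zeros of $g$ in $[0,+\infty)$ are the $i$ points $0=E-e_i<\dots<E-e_1$. Beyond the last of them $M$ is decreasing, and $M^2\ge z-E+2\lambda/z\to+\infty$. So $M\to-\infty$, and $g$ decays at $+\infty$. By (S3) and (S1), $g$ is the $i$th Dirichlet eigenfunction of $K_\lambda$, and $E=\epsilon_i(\lambda)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:main}]
By (S2), $\epsilon_i$ is real analytic, and
\be\label{HF}
\epsilon_i'(\lambda)=2\int\frac{g(z)^2}{z}\,dz>0,
\ee
where $g$ is now the normalized $i$th eigenfunction of $K_\lambda$. Sec.~\ref{sec:existence} and Lemma \ref{lem:linear} give $\epsilon_i(s_i'(E))=E$ for every real $E$. So $\epsilon_i$ is an increasing bijection of $\R$ with inverse $s_i'$, which proves (c).

Since $\epsilon_i(0)=-\zeta_i$, the sign of $\lambda=s_i'(E)$ is $\sigma_E$. The function $\phi$ of Sec.~\ref{sec:existence} therefore satisfies \eqref{PII} and \eqref{rate}. It has $i$ zeros if $E\neq-\zeta_i$, and it vanishes identically if $E=-\zeta_i$.

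Conversely, let $E\neq-\zeta_i$ and let $\phi$ be any solution of \eqref{PII} with $i$ zeros. It is square integrable by (S3), and $\psi=\phi/\|\phi\|_2$ satisfies \eqref{cubic} with $4\lambda=\sigma_E\|\phi\|_2^2$. Lemma \ref{lem:linear} gives
\[
\phi(0)=0,\qquad \phi'(0)^2=\|\phi\|_2^2=4\,|\epsilon_i^{-1}(E)| .
\]
These initial data determine $\phi$ up to sign.

Finally, put $A(x)=\Ai(x-E)$, so that $(A\phi'-A'\phi)'=\sigma_EA\phi^3$. For large $x$ both $A$ and $|\phi|$ are positive and decreasing. Integrating from $x$ to $+\infty$ thus gives $|\phi'/\phi-A'/A|\le\int_x^{+\infty}\phi(y)^2\,dy$. The right-hand side is integrable in $x$, so $\phi/A$ has a finite nonzero limit. This completes (a) and (b).
\end{proof}

We now turn to Corollary \ref{cor}.

\subsection{$a_i\to+\infty$ tail: Hydrogen atom}

Let $\lambda\to-\infty$. The substitution $z=y/|\lambda|$ gives
\be
K_\lambda=\lambda^2h_\kappa,\qquad h_\kappa=-\partial_y^2-\frac2y+\kappa y,\qquad\kappa=|\lambda|^{-3}.
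\ee
The radial hydrogen operator $h_0$ has bound states $u_j$ with energies $-1/j^2$ and $\int yu_j^2\,dy=\frac32j^2$. The $j$th eigenvalue of $h_\kappa$ lies between $-1/j^2$ and $-1/j^2+O(\kappa)$. Indeed, the lower bound follows from $\kappa y\ge0$, and the upper bound from min-max on the span of $u_1,\dots,u_j$. In particular the $i$th eigenvalue stays separated from the others as $\kappa\to0$. By (S6), applied to $u_i$, it equals $-1/i^2+\frac32i^2\kappa+O(\kappa^2)$. Thus
\be
\epsilon_i(\lambda)=-\frac{\lambda^2}{i^2}+\frac{3i^2}{2|\lambda|}+O(\lambda^{-4}),\qquad
-s_i'(E)=i\,|E|^{1/2}+\frac{3i^2}{4|E|}+O(|E|^{-5/2}),
\ee
where the second formula is obtained by inverting the first. Integration gives the first line of \eqref{asymptotics}.

\subsection{$a_i\to-\infty$ tail: Harmonic oscillator}

Let $\lambda\to+\infty$, and put $r=\sqrt{2\lambda}$, $\delta=r^{-3/4}$ and $z=r+r^{1/4}y$. Then
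\be
K_\lambda=2r+r^{-1/2}\Big(-\partial_y^2+\frac{y^2}{1+\delta y}\Big),\qquad y>-1/\delta .
\ee
The $i$th eigenvalue of the operator in parentheses tends to the oscillator value $2i-1$. The upper bound follows from min-max with compactly supported test functions. For the lower bound, enlarge the domain to $\R$ and lower the potential to $y^2/(1+\delta|y|)$. This potential increases to $y^2$ as $\delta\to0$, so (S5) applies. Hence
\be
\epsilon_i(\lambda)=2r+\big(2i-1+o(1)\big)r^{-1/2},\qquad
s_i'(E)=\frac{r^2}{2}=\frac{E^2}{8}-\big(2i-1+o(1)\big)\frac{\sqrt{2E}}{4}.
\ee
Integration gives the last line of \eqref{asymptotics}.

\subsection{Generating function and typical region $a_i\simeq\zeta_i$}

Fix $\lambda$, and let $p_\beta$ be the density of $E_i$. The concave functions $q_\beta(E)=\lambda E+\beta^{-1}\ln p_\beta(E)$ converge locally uniformly to $\lambda E-s_i(E)$, which has a strict maximum at $E_*=\epsilon_i(\lambda)$. By concavity there is $c>0$ such that, for large $\beta$,
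\[
q_\beta(E)\le q_\beta(E_*)-c\,|E-E_*|\qquad\text{whenever }|E-E_*|\ge1 .
\]
This region is negligible in $\int_\R e^{\beta q_\beta}dE$, and Laplace's method on $[E_*-1,E_*+1]$ gives the limit in \eqref{cgf}. Differentiating $\mu_i(\lambda)=\lambda\epsilon_i(\lambda)-s_i(\epsilon_i(\lambda))$ gives $\mu_i'=\epsilon_i$.

The Taylor series of $\mu_i'$ at $0$ is therefore the Rayleigh-Schr\"odinger series of the Airy operator perturbed by $2\lambda/z$. In particular, by \eqref{inverse} and \eqref{HF}, the middle line of \eqref{asymptotics} holds with $\epsilon_i'(0)=2\int A_i^2\,dz/z$ in place of $C_2$.

To see that these constants agree, let $\lambda\to0$. Then $s_i(\epsilon_i(\lambda))=\frac12\epsilon_i'(0)\lambda^2+O(\lambda^3)$, so \eqref{spsi} gives $4\int\psi^4\,dx\to\epsilon_i'(0)$. Multiplying \eqref{cubic} by $\psi$ and integrating now shows that $\psi$ stays bounded in $L^*$. It is thus precompact in $L^2\cap L^4$, and every limit point solves \eqref{cubic}'s differential equation with $\lambda=0$ and $E=-\zeta_i$, and has unit norm. Such a limit is $\pm A_i$. Hence
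\be\label{airyid}
\epsilon_i'(0)=2\int\frac{A_i(z)^2}{z}\,dz=4\int A_i(x)^4\,dx=C_2,
\ee
and Corollary \ref{cor} is proved. The equality of the two integrals in \eqref{airyid} was found by Andraus, Hermann and Voit \cite[Remark 5.10]{AHV} by comparing two formulas for the variance.

\section{Pairs of eigenvalues and gaps}
\label{sec:pairs}

Fix $i<j$, and let $T$ select the pair $(E_i,E_j)$. Proposition \ref{prop:density} shows that the joint density of $(a_i,a_j)$ satisfies, locally uniformly on $a>a'$,
\be
-\lim_{\beta\to+\infty}\frac1\beta\ln f^{(i,j)}_\beta(a,a')
=\min\big\{\cS[v]:\ \cE_i[v]=-a,\ \cE_j[v]=-a'\big\}<\infty .
\ee
Every minimizer has the form $v=4\lambda_i\psi_i^2+4\lambda_j\psi_j^2$. The same holds for any fixed finite set of levels.

If $T$ is the difference $E_j-E_i$, we find that the density of the gap $a_i-a_j$ satisfies, locally uniformly on $\Delta>0$,
\be
-\lim_{\beta\to+\infty}\frac1\beta\ln f^{\rm gap}_\beta(\Delta)
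=\min\big\{\cS[v]:\ \cE_j[v]-\cE_i[v]=\Delta\big\}<\infty .
\ee
Every minimizer has the form $v=4\lambda(\psi_j^2-\psi_i^2)$.

In both cases, inserting $v$ in the eigenvalue equations for $\psi_i$ and $\psi_j$ gives the coupled cubic equations of \cite[Sec.~V]{CLS}. The rate function is convex, and it is the least action among their solutions. We make no uniqueness claim for these coupled equations.

\section{Discussion}
\label{sec:discussion}

Two facts keep the proof short. The first is log-concavity. It converts a routine large-deviation principle into a statement about densities. It also makes the multiplier $\lambda$ the slope of the rate function from the outset, so the Painlev\'e solution never has to be differentiated with respect to $E$. The second is the identity \eqref{riccati}. It proves uniqueness for both signs of the nonlinearity and any number of zeros at once, and it reduces the computation of $s_i$ to a linear eigenvalue problem. The soliton and Thomas-Fermi profiles of \cite{CLS}, and their boundary layers, are then not needed. For $i=1$, the explicit terms of the two tails in \eqref{asymptotics} agree with the corresponding terms of order $\beta$ in the fixed-$\beta$ expansions, for which see \cite{Duan} and the references there.

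Ref.~\cite{CLS} contains further computations beyond its large-deviation theorem, which we have not treated. They are the value of $c_1$, the limiting behaviors of the pair and gap rate functions, and the $1/\beta$ expansions of individual cumulants. In particular, we have determined the Taylor coefficients of $\mu_i$, but we do not prove that derivatives of every order commute with the limit in \eqref{cgf}.

\appendix

\section{Standard facts on linear Schr\"odinger operators}

The operators $-\partial_x^2+x+v$, with $v\in L^2$, and $K_\lambda$ are defined by their quadratic forms on $L^*$. In both cases the perturbation of the Airy form has relative bound zero. This follows from $\int|v|\psi^2\,dx\le\|v\|_2\|\psi\|_2^{3/2}\|\psi'\|_2^{1/2}$ and from Hardy's inequality, which gives $\int g^2\,dz/z\le2\|g\|_2\|g'\|_2$. The embedding of $L^*$ in $L^2\cap L^4$ is compact. For (S1), (S3) and (S4) see \cite{Teschl,Zettl}, for (S2) and (S5) see \cite{Kato,Simon}, and for (S6) see \cite{KatoTemple}.

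\begin{itemize}
\item[(S1)] \emph{Sturm's theorem.} These operators have discrete, simple spectrum. The $i$th eigenfunction has exactly $i-1$ zeros in $(0,+\infty)$.

\item[(S2)] \emph{Perturbation of a simple eigenvalue.} The maps $\lambda\mapsto\epsilon_i(\lambda)$ and $t\mapsto\cE_i[v+th]$, for bounded $h\in L^2$, are real analytic. Their derivatives are the expectations of $2/z$ and of $h$, respectively, in the normalized eigenfunction.

\item[(S3)] \emph{Decay.} Suppose that $y''=Uy$ for large $x$, with $U$ continuous and $U(x)/x\to1$, and that $y\not\equiv0$ tends to $0$. Then $|y|$ is eventually positive and decreasing, and $y$ and $y'$ decay faster than any exponential.

\item[(S4)] \emph{The Weyl function.} Let $H=-\partial_x^2+x+v$, with $v$ bounded and continuous. For each $e\in\mathbb C$, the equation $H\chi=e\chi$, with no condition at $0$, has a nonzero square integrable solution, unique up to a factor. The ratio $m(e)=\chi'(0)/\chi(0)$ is meromorphic. Its poles are simple and are exactly the Dirichlet eigenvalues of $H$. At any other real $e$, $m'(e)=\int\chi^2\,dx/\chi(0)^2$. In Lemma \ref{lem:linear}, $M(z)=m(E-z)$.

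\item[(S5)] \emph{Monotone convergence.} Let closed forms, bounded below, increase to a limiting form, and let the first of them have compact resolvent. Then each min-max value converges to that of the limiting form, taken on the domain where it is finite.

\item[(S6)] \emph{The Kato-Temple inequality.} Let $u$ be a unit vector in the domain of a self-adjoint operator $H$, and put $\rho=\langle u,Hu\rangle$ and $\eta=\|(H-\rho)u\|$. If $\gamma>\eta$ and $(\rho-\gamma,\rho+\gamma)$ contains exactly one point $e$ of the spectrum, then $|e-\rho|\le\eta^2/\gamma$.
\end{itemize}

\end{document}
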